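# PARAMETRIZED SADDLE POINTS IN BANACH SPACES: AN EXACT EXISTENCE CRITERION FOR BILINEAR COUPLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:X\times Y\to\mathbb R^m$ be a bounded bilinear map on Banach spaces, and let $P$ be a solid pointed closed convex cone. We study weak saddle points of $\Phi(x,y)+G(x)-H(y)$ on weakly compact convex sets, where $G$ and $H$ are bounded, continuous and $P$-convex. The ordering cone depends weakly continuously on both variables, contains $P\setminus\{0\}$ in its interior, and stays in a half-space when either variable is fixed. We prove that saddle points exist for all such data if and only if all limits of $\Phi$ along weakly null sequences lie in $P\cup(-P)$. Otherwise even approximate saddle points can fail to exist. The same construction determines all pairs of bounded bilinear forms which have Nash equilibria, or approximate ones, on all weakly compact convex sets. It also gives a game on the unit square, with bounded separately continuous payoffs differing by a product of two continuous functions, which has no mixed $\varepsilon$-equilibrium for small $\varepsilon$.

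*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 49J35, 91A05, 46B20.

*Key words and phrases.* Parametrized saddle point, moving cone, separate continuity, Nash equilibrium, Dunford–Pettis property.

## 1. Introduction

Let $A$ and $B$ be compact convex sets, and let $f:A\times B\to\mathbb R$ be convex in the first variable and concave in the second. The minimax theorem provides a point $(x^0,y^0)$ with

$$f(x^0,y)\le f(x^0,y^0)\le f(x,y^0)\quad\text{for all }(x,y)\in A\times B. \tag{1.1}$$

J. von Neumann [16] proved this for bilinear functions on simplices. H. Kneser [12], K. Fan [4], H. Nikaidô [18] and M. Sion [23] showed that continuity, or suitable semicontinuity, is needed only in each variable separately. This is what makes the theorem useful in infinite dimensions: the inner product on a Hilbert ball is weakly continuous in each variable, but not jointly.

For games which are not zero-sum, J. Nash's theorem [15] was extended to compact convex sets by I. L. Glicksberg [7] under joint continuity. H. Nikaidô and K. Isoda [19] required joint continuity only of the sum of the payoffs. More general sufficient conditions are due to P. J. Reny [20]. Some condition is needed. R. S. Simon [21] and Z. Hellman [9] found Bayesian games without measurable equilibria, the latter with two players, and Simon and G. Tomkowicz [22] found a three-player game without approximate ones.

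Saddle points of vector functions with respect to a fixed cone were studied in [6], [17] and [24], and through vector variational inequalities in [10]. K. Kimura and T. Tanaka [11] allowed the cone to depend on one variable. D. I. Duca and E. Duca [3] introduced cones $C(x,y)$ depending on both. Their existence statement assumes a jointly continuous partial derivative, and it asserts a saddle point only when $C$ does not depend on $x$. It therefore leaves open whether the minimax theorem, with its separate continuity, holds for cones with two parameters.

We show that it does not, even for cones which exclude cycles of domination, and for bilinear couplings we find the exact boundary. For a bounded bilinear map $\Phi:X\times Y\to\mathbb R^m$, put

$$W(\Phi)=\{\lim\Phi(x_n,y_n):\ x_n\to0\text{ and }y_n\to0\text{ weakly}\}. \tag{1.2}$$

This is a linear subspace, and it measures the failure of joint weak continuity. Consider the two-parameter cones which are admissible for a fixed cone $P$ (Definition 2.2). Theorem 4.3 states that all the corresponding saddle point problems with coupling $\Phi$, on all weakly compact convex sets, are solvable if and only if

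$$W(\Phi)\subseteq P\cup(-P). \tag{1.3}$$

When (1.3) fails, some problem with a biaffine payoff is not even approximately solvable. Admissible cones with one parameter need no such condition.

The method also gives a converse to the classical equilibrium theorems. Call a bilinear form *completely continuous* if its space (1.2) is zero. By Theorem 4.5, two bounded bilinear forms $u,v$ have approximate equilibria on all pairs of weakly compact convex sets exactly in the following cases:

* a nontrivial nonnegative combination of $u$ and $v$ is completely continuous;
* $u$ is a positive multiple of $v$.

The same theorem settles exact equilibria. Thus zero-sum games keep their equilibria under every completely continuous perturbation, whereas a common-interest game can lose all sufficiently accurate approximate equilibria under a perturbation of rank one. These criteria concern all strategy sets at once; they do not decide existence on a given pair of sets. We know of no earlier classification of this kind.

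The construction starts from the Lipschitz maps without approximate fixed points of P. K. Lin and Y. Sternfeld [13]. Turning a fixed point problem into a game by making one player imitate the other is a known device [1], [14]. The difficulty here is that the interests of the players may differ by only one scalar term. We overcome it with a coloring argument and a corrugation, in the sense of convex integration [8].

Section 2 formulates the problems. Section 3 contains the tools from Banach space theory and the construction of three auxiliary functions. The existence theorem, the basic counterexample and the two classifications are proved in Section 4.

## 2. Problem formulation

All spaces are real and all strategy sets are nonempty. Throughout, $P\subseteq\mathbb R^m$ is a solid pointed closed convex cone, $e\in\operatorname{int}P$ is fixed, and
$$P^*=\{\lambda:\lambda\cdot z\ge0\text{ for all }z\in P\}.$$
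A map $G$ into $\mathbb R^m$ is *$P$-convex* if $\lambda\cdot G$ is convex for every $\lambda\in P^*$.

**Definition 2.1.** Let $F:A\times B\to\mathbb R^m$, let $C$ assign a cone in $\mathbb R^m$ to each point of $A\times B$, and let $\varepsilon\ge0$. A point $(x^0,y^0)\in A\times B$ is an *$\varepsilon$-saddle point* of $F$ with respect to $C$ if

$$F(x^0,y^0)-F(x,y^0)-\varepsilon e\notin\operatorname{int}C(x,y^0)\quad\text{for all }x\in A, \tag{2.1}$$

$$F(x^0,y)-F(x^0,y^0)-\varepsilon e\notin\operatorname{int}C(x^0,y)\quad\text{for all }y\in B. \tag{2.2}$$

For $\varepsilon=0$ these are conditions (2.3) and (2.4) of [3], and we speak of a *parametrized saddle point*.

**Definition 2.2.** Let $A$ and $B$ be topological spaces. The multifunction $C$ is *admissible* if:

i) each $C(x,y)$ is a pointed closed convex cone with $P\setminus\{0\}\subseteq\operatorname{int}C(x,y)$;

ii) $C$ has a closed graph, and $\{(x,y):z\in\operatorname{int}C(x,y)\}$ is open for every $z$;

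iii) for each $y$, some $\lambda\ne0$ is nonnegative on all the cones $C(x,y)$, $x\in A$; and for each $x$, some $\mu\neq0$ is nonnegative on all the cones $C(x,y)$, $y\in B$.

Weakly compact subsets of Banach spaces carry the weak topology in this definition.

**Remark 2.3.** Condition iii) removes an obstruction which has nothing to do with continuity. For instance, suppose that $A=[0,1]$, $B$ is a point, $F(x)=xw$, $w\in\operatorname{int}C(0)$ and $-w\in\operatorname{int}C(1)$. Then no point satisfies (2.1) with $\varepsilon=0$.

If an admissible $C$ depends on only one variable, then iii) gives a single nonzero $\lambda\in P^*$ which is nonnegative on all the cones. Every saddle point of $\lambda\cdot F$ is then a parametrized saddle point of $F$. Hence the Kneser–Fan theorem carries over to admissible cones with one parameter.

**Remark 2.4.** We always assume concavity in $y$. Theorem 4.6 of [3] is stated without it, but some such hypothesis is necessary. The function $(x-y)^2$ on $[0,1]^2$, with $C=[0,\infty)$, satisfies the assumptions of that theorem and has no saddle point. No result of [3] is used below.

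**Definition 2.5.** Let $u,v:A\times B\to\mathbb R$. A point $(x^0,y^0)$ is an *$\varepsilon$-equilibrium* of $(u,v)$ if
$$u(x,y^0)\le u(x^0,y^0)+\varepsilon,\qquad v(x^0,y)\le v(x^0,y^0)+\varepsilon$$
for all $x\in A$ and $y\in B$. For $\varepsilon=0$ it is an *equilibrium*.

## 3. Definitions and preliminary results

We use the following published results.

**Theorem 3.1.**

i) (Fan [5]) *Let $D$ be a compact convex subset of a Hausdorff topological linear space. Suppose that $g:D\times D\to\mathbb R$ is lower semicontinuous in the first variable, concave in the second, and zero on the diagonal. Then $g(z^0,\cdot)\le0$ for some $z^0\in D$.*

ii) (Kneser [12], Fan [4]) *Let $\Gamma$ be compact and convex, and let $D$ be convex. If $h:\Gamma\times D\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_\Gamma\sup_Dh=\sup_D\min_\Gamma h$.*

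iii) (Lin and Sternfeld [13]) *If a closed convex subset $K$ of a Banach space is not norm compact, then there is a Lipschitz map $f:K\to K$ with $\inf_{x\in K}\|f(x)-x\|>0$.*

**Definition 3.2.** A *model set* is a nonempty bounded convex subset of $\ell_1$ which is closed under coordinatewise convergence. We write $\langle s,t\rangle=\sum s_nt_n$.

A model set is compact and metrizable in the topology of coordinatewise convergence. Let $(x_n)$ be weakly null in a Banach space. Since $(x^*(x_n))\in c_0$ for every continuous functional $x^*$, the map $s\mapsto\sum s_nx_n$ is continuous from a model set to the weak topology. Its image is therefore weakly compact and convex.

In the next two lemmas, $X$ and $Y$ are Banach spaces and $\Phi:X\times Y\to\mathbb R^m$ is bounded and bilinear.

**Lemma 3.3.**

i) *$W(\Phi)$ is a linear subspace, and $\nu\cdot\Phi$ is completely continuous if and only if $\nu\perp W(\Phi)$.*

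ii) *If $v$ is a completely continuous form and $A\subseteq X$, $B\subseteq Y$ are weakly compact, then $\{v(\cdot,y):y\in B\}$ is compact for uniform convergence on $A$, and $v$ is jointly weakly continuous on $A\times B$.*

*Proof.* i) The set $W(\Phi)$ is closed under scalar multiples. Suppose that $\Phi(x_n,y_n)\to w$ and $\Phi(x_n',y_n')\to w'$ along weakly null sequences. Choose increasing indices $k_n$ such that $\Phi(x_n,y'_{k_n})\to0$ and $\Phi(x'_{k_n},y_n)\to0$. Then $\Phi(x_n+x'_{k_n},y_n+y'_{k_n})\to w+w'$. The second assertion follows by passing to convergent subsequences, since weakly null sequences are bounded.

ii) Let $y_n\to y$ weakly in $B$, and let $x_n\in A$. By the Eberlein–Šmulian theorem, every subsequence of $(x_n)$ has a further subsequence with a weak limit $x$. Along it,
$$v(x_n,y_n-y)=v(x_n-x,y_n-y)+v(x,y_n-y)\to0.$$
Thus $v(\cdot,y_n)\to v(\cdot,y)$ uniformly on $A$. As $B$ is weakly sequentially compact, the family is compact. On a compact family, pointwise and uniform convergence define the same topology. Hence $y\mapsto v(\cdot,y)$ is continuous for the uniform norm, which gives joint continuity. □

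**Lemma 3.4.** *Let $w\in W(\Phi)$ and $\nu\cdot w=1$. Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be finite, and let $\eta_n>0$. There are weakly null sequences $(x_n)$, $(y_n)$ such that:*

i) *$\Phi(x_n,y_k)=0$ for $n\ne k$, and $\Phi(x_n,y)=\Phi(x,y_n)=0$ for $x\in X_0$, $y\in Y_0$;*

ii) *the vectors $w_n=\Phi(x_n,y_n)$ satisfy $\nu\cdot w_n=1$ and $|w_n-w|\le\eta_n$.*

*Proof.* Take weakly null sequences with $\Phi(x_j',y_j')\to w$. Suppose that the terms before $x_n,y_n$ have been chosen. The conditions in i) which involve these terms, $X_0$ and $Y_0$ restrict $x_n$ and $y_n$ to closed subspaces of finite codimension. The distance from a weakly null sequence to such a subspace tends to zero.

We can therefore choose $j_n>j_{n-1}$, and then $x_n,y_n$ in these subspaces, so that $\|x_n-x'_{j_n}\|$, $\|y_n-y'_{j_n}\|$ and $|\Phi(x_n,y_n)-w|$ are as small as we wish. Multiplying $x_n$ by a number close to $1$ gives ii), with the first two errors below $2^{-n}$. The resulting sequences are weakly null. □

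For the rest of this section, let
$$K=\Big\{x\in\ell_2:\ x_n\ge0,\ \sum x_n\le1\Big\},$$
with the distance of $\ell_2$. By Theorem 3.1 iii), there is a Lipschitz map $f:K\to K$ such that $V(x)=f(x)-x$ satisfies $d\le\|V(x)\|\le2$ for some $d>0$. For $0\le\tau\le1$, put
$$x^\tau=x+\tau V(x)\in K.$$
Our aim is to make $V$ a descent direction for a combination of two functions with one variable weight.

**Lemma 3.5.** *For every $\eta>0$ there are $\gamma\in(0,\eta]$ and finitely many families $\mathcal U_1,\dots,\mathcal U_r$ of nonempty subsets of $K$ with the following properties. Together they cover $K$, all their members have diameter at most $\eta$, and distinct members of one family are at distance at least $\gamma$.*

*Proof.* Fix an integer $N$ and put $\gamma=1/(N(N+1))$. A point $x\in K$ has at most $N$ coordinates larger than $1/N$. Hence one of the $N+1$ intervals
$$\big(1/N+i\gamma,\ 1/N+(i+1)\gamma\big),\qquad 0\le i\le N,$$
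contains no coordinate of $x$. Take the least such $i$, and let $n_1<\dots<n_k$ be the positions of the coordinates above this interval. Thus $k\le N$. Define the *type* of $x$ to be
$$(i,k,\lfloor Nx_{n_1}\rfloor,\dots,\lfloor Nx_{n_k}\rfloor).$$
There are finitely many types. For each type that occurs, form a family by grouping the points of that type according to the set $\{n_1,\dots,n_k\}$.

Points of the same type in different groups differ by at least $\gamma$ in some coordinate. Now let $x,x'$ be in the same group. The positions $n_1,\dots,n_k$ contribute at most $1/N$ to $\|x-x'\|^2$. At the other positions $|x_n-x'_n|\le2/N$, so these contribute at most $(2/N)\sum|x_n-x_n'|\le4/N$. It remains to take $N$ large. □

**Lemma 3.6.** *On a compact cube in $\mathbb R^{2r}$ with coordinates $(l_1,\dots,l_r,p_1,\dots,p_r)$, the differential form $\sum l_j\,dp_j$ is a uniform limit of forms $d\varphi+\Lambda\,d\psi$ with smooth $\varphi,\psi,\Lambda$.*

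*Proof.* By induction on the number of terms, it suffices to approximate $a\,dp+b\,dq$ for arbitrary smooth functions $a,b,p,q$.

Choose smooth $1$-periodic functions $\theta$ and $\omega$, with means $1$ and $0$ respectively, such that $\omega=1$ on the support of $\theta$. Let $\Theta$ and $\Omega$ be periodic primitives of $1-\theta$ and $\omega$. For $R,M>0$, put
$$\psi=p+\frac RM\,\Omega(Mq),\qquad \Lambda=a+\frac bR\,\theta(Mq),\qquad \varphi=\frac{b\,\Theta(Mq)-aR\,\Omega(Mq)}M .$$
Since $\theta\omega=\theta$, differentiation gives
$$d\varphi+\Lambda\,d\psi=a\,dp+b\,dq+\frac{b\,\theta(Mq)}R\,dp+\frac{\Theta(Mq)\,db-R\,\Omega(Mq)\,da}M .$$
Choose first $R$ and then $M$ sufficiently large. □

**Lemma 3.7.** *There are Lipschitz functions $\varphi,\psi:K\to\mathbb R$ and $\Lambda:K\to[1,2]$, and numbers $c,\tau_0>0$, such that*
$$\varphi(x^\tau)-\varphi(x)+\Lambda(x)\big(\psi(x^\tau)-\psi(x)\big)\le-c\tau\quad\text{for all }x\in K,\ 0<\tau\le\tau_0. \tag{3.1}$$

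*Proof.* Let $L>0$ be a Lipschitz constant of $V$. Apply Lemma 3.5 with $\eta=d^2/(8L)$, and choose a point $x_Q$ in each set $Q$ of the cover. For each $j$, define
$$p_j(x)=-\langle V(x_Q),x\rangle\quad\text{if }Q\in\mathcal U_j\text{ and }\operatorname{dist}(x,Q)<\gamma/3 .$$
These neighborhoods are at distance at least $\gamma/3$ from each other. On each of them, $p_j$ is $2$-Lipschitz and bounded by $2$. So $p_j$ is Lipschitz on their union, and we extend it to a Lipschitz function on $K$.

The functions $\max\{0,\gamma/6-\operatorname{dist}(x,\bigcup\mathcal U_j)\}$ have sum at least $\gamma/6$. Dividing by this sum gives a Lipschitz partition of unity $l_1,\dots,l_r$.

Suppose that $l_j(x)>0$ and $\tau\le\gamma/12$. Then $x$ and $x^\tau$ lie in the neighborhood of one set $Q\in\mathcal U_j$, and $\|x-x_Q\|\le2\eta$. Hence
$$p_j(x^\tau)-p_j(x)=-\tau\langle V(x_Q),V(x)\rangle\le-\tau(d^2-4L\eta)=-\tau d^2/2 .$$
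It follows that
$$\sum_jl_j(x)\big(p_j(x^\tau)-p_j(x)\big)\le-\tau d^2/2. \tag{3.2}$$

The map $J=(l_1,\dots,l_r,p_1,\dots,p_r)$ takes $K$ into a compact cube and has a Lipschitz constant $L'>0$. Apply Lemma 3.6 on this cube with error at most $d^2/(16L')$, and compose the three resulting functions with $J$. We have $|J(x^\tau)-J(x)|\le2L'\tau$. By Taylor's formula and (3.2), the left side of (3.1) is at most
$$-\tau d^2/2+\tau d^2/8+O(\tau^2),$$
uniformly in $x$. This proves (3.1) with $c=d^2/4$.

Finally, write $\Lambda=c_1\Lambda'+c_2$ with $1\le\Lambda'\le2$, and replace $(\varphi,\psi,\Lambda)$ by $(\varphi+c_2\psi,\,c_1\psi,\,\Lambda')$. The left side of (3.1) does not change. □

## 4. Main results

We begin with existence. The argument adapts that of Nikaidô and Isoda [19] to variable weights.

**Theorem 4.1.** *Let $A$ and $B$ be compact convex subsets of Hausdorff topological linear spaces, and let $C$ be admissible. Let $F(x,y)=F_0(x,y)+G(x)-H(y)$, where:*

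i) *$\lambda\cdot F$ is convex in $x$ and concave in $y$ for every $\lambda\in P^*$;*

ii) *$G$ and $H$ are bounded, and $\lambda\cdot G$, $\lambda\cdot H$ are lower semicontinuous for every $\lambda\in P^*$;*

iii) *$F_0$ is separately continuous, and there is $w\in P\setminus\{0\}$ such that $\nu\cdot F_0$ is jointly continuous for every $\nu\perp w$.*

*Then $F$ has a parametrized saddle point.*

*Proof.* For $z=(x,y)$, let $\Gamma(z)$ be the set of pairs $(\lambda,\mu)$ with $\lambda\cdot w=\mu\cdot w=1$ such that $\lambda$ is nonnegative on all the cones $C(\cdot,y)$ and $\mu$ is nonnegative on all the cones $C(x,\cdot)$. By Definition 2.2, this is a nonempty convex subset of $P^*\times P^*$.

The openness condition in Definition 2.2 ii) shows that $\Gamma$ has a closed graph. Together with compactness, it also gives $r>0$ such that every $C(x,y)$ contains $w\pm re_j$, where the $e_j$ are the coordinate vectors. Thus the coordinates of $\lambda$ and $\mu$ are bounded by $1/r$, and the graph of $\Gamma$ is compact.

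For $p=(\lambda,\mu)$ and $z'=(x',y')$, put
$$h(p,z,z')=\lambda\cdot\big(F(x,y)-F(x',y)\big)+\mu\cdot\big(F(x,y')-F(x,y)\big).$$
This equals
$$(\lambda-\mu)\cdot F_0(x,y)-\lambda\cdot F_0(x',y)+\mu\cdot F_0(x,y')+\lambda\cdot\big(G(x)-G(x')\big)+\mu\cdot\big(H(y)-H(y')\big).$$
Since $\lambda-\mu\perp w$, it is lower semicontinuous in $(p,z)$ on the graph of $\Gamma$. Consequently
$$g(z,z')=\min_{p\in\Gamma(z)}h(p,z,z')$$
is lower semicontinuous in $z$. It is also concave in $z'$ and zero on the diagonal.

Theorem 3.1 i) gives $z^0=(x^0,y^0)$ with $g(z^0,\cdot)\le0$. Theorem 3.1 ii) then gives a single $p\in\Gamma(z^0)$ with $h(p,z^0,\cdot)\le0$. Taking $z'=(x,y^0)$ and $z'=(x^0,y)$, we obtain
$$\lambda\cdot\big(F(x^0,y^0)-F(x,y^0)\big)\le0,\qquad \mu\cdot\big(F(x^0,y)-F(x^0,y^0)\big)\le0 .$$
As $\lambda$ is positive on $\operatorname{int}C(x,y^0)$ and $\mu$ is positive on $\operatorname{int}C(x^0,y)$, conditions (2.1) and (2.2) hold with $\varepsilon=0$. □

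The next theorem is the main step toward the converse.

**Theorem 4.2.** *There are model sets $S,T$ and a number $\varepsilon_0>0$ such that $1\le t_2\le2$ for all $t\in T$, and the game*
$$u_0(s,t)=\langle s,t\rangle-s_1t_2,\qquad v_0(s,t)=\langle s,t\rangle \tag{4.1}$$
*has no $\varepsilon_0$-equilibrium on $S\times T$.*

*Proof.* Take $\varphi,\psi,\Lambda,c$ from Lemma 3.7, and let $\delta>0$ be small. In an auxiliary game, the first player chooses $x\in K$ and the second chooses $(y,k)\in K\times[1,2]$. They minimize, respectively,
$$f_1=\tfrac12\|x-y\|^2+\delta\big(\varphi(x)+k\psi(x)\big),\qquad f_2=\tfrac12\|x-y\|^2+\tfrac12\big(k-\Lambda(x)\big)^2 .$$
We claim that, for small $\delta$, this game has no $\delta^4$-equilibrium in finitely supported mixed strategies.

Suppose that independent random choices $x$ and $(y,k)$ form such an equilibrium. Denote their means by $\bar x,\bar y,\bar k$. The constants in $O(\cdot)$ below depend neither on $\delta$ nor on the strategies.

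By switching to $(\bar x,\mathbb E\Lambda(x))$, the second player would save
$$\tfrac12\mathbb E\|y-\bar x\|^2+\tfrac12\mathbb E\big(k-\mathbb E\Lambda(x)\big)^2 .$$
Therefore
$$\|\bar y-\bar x\|=O(\delta^2),\qquad|\bar k-\mathbb E\Lambda(x)|=O(\delta^2). \tag{4.2}$$

Put $\chi=\varphi+\bar k\psi$. Up to an additive constant, a choice $x'$ costs the first player $\frac12\|x'-\bar y\|^2+\delta\chi(x')$. Let $\sigma^2=\mathbb E\|x-\bar y\|^2$. Comparison with $x'=\bar y$ gives $\sigma^2/2\le O(\delta\sigma)+\delta^4$. Using (4.2) and the Lipschitz continuity of $\Lambda$, we obtain
$$\sigma=O(\delta),\qquad\mathbb E|\bar k-\Lambda(x)|=O(\delta). \tag{4.3}$$

Now let the first player replace the random choice $x$ by $x^\tau$, where $\tau=\delta^2\le\tau_0$. The expected cost changes by
$$\tau\,\mathbb E\langle x-\bar y,V(x)\rangle+\frac{\tau^2}2\,\mathbb E\|V(x)\|^2+\delta\,\mathbb E\big(\chi(x^\tau)-\chi(x)\big). \tag{4.4}$$
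By (4.2) and (4.3),
$$\mathbb E\langle x-\bar y,V(x)\rangle=\mathbb E\langle x-\bar y,V(x)-V(\bar y)\rangle+\langle\bar x-\bar y,V(\bar y)\rangle=O(\delta^2).$$
By (3.1) and (4.3),
$$\mathbb E\big(\chi(x^\tau)-\chi(x)\big)\le-c\tau+O(\delta\tau).$$
Hence (4.4) is at most $-c\delta^3+O(\delta^4)$, which is less than $-\delta^4$ for small $\delta$. This proves the claim. Fix such a $\delta$.

Define
$$\alpha(x)=\Big(\Lambda(x)+\delta\psi(x),\ \Lambda(x),\ 1,\ -\tfrac12\|x\|^2-\delta\varphi(x),\ x_1,x_2,\dots\Big),$$
$$\beta(y,k)=\Big(0,\ k,\ -\tfrac12\|y\|^2-\tfrac12k^2,\ 1,\ y_1,y_2,\dots\Big).$$
Both maps are bounded in $\ell_1$, and
$$u_0(\alpha,\beta)=-f_1-\tfrac12k^2,\qquad v_0(\alpha,\beta)=-f_2+\tfrac12\Lambda(x)^2-\delta\varphi(x).$$
In each formula the extra terms depend only on the opponent's choice. Thus (4.1) has no $\delta^4$-equilibrium on the convex hulls of the ranges of $\alpha$ and $\beta$.

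Let $S$ and $T$ be the closures of these hulls in $\ell_2$. They are bounded in $\ell_1$ and weakly closed in $\ell_2$, so they are model sets. The largest gain from a deviation is a norm continuous function of $(s,t)$, and hence is at least $\delta^4$ on $S\times T$. Take $\varepsilon_0=\delta^4/2$. □

**Theorem 4.3.** *Let $X$ and $Y$ be Banach spaces, and let $\Phi:X\times Y\to\mathbb R^m$ be bounded and bilinear. The following statements are equivalent.*

a) *$W(\Phi)\subseteq P\cup(-P)$.*

b) *For all weakly compact convex sets $A\subseteq X$, $B\subseteq Y$, every admissible $C$, and all bounded, norm continuous, $P$-convex maps $G:A\to\mathbb R^m$, $H:B\to\mathbb R^m$, the function*
$$F(x,y)=\Phi(x,y)+G(x)-H(y)$$
*has a parametrized saddle point.*

c) *For all such $A,B,C$, all bounded linear maps $G:X\to\mathbb R^m$, $H:Y\to\mathbb R^m$, and every $\varepsilon>0$, the function $F$ has an $\varepsilon$-saddle point.*

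*Proof.* a) ⇒ b). A plane with the origin removed is connected, so it cannot be covered by $P\setminus\{0\}$ and $-P\setminus\{0\}$. Hence $W(\Phi)\subseteq\mathbb Rw$ for some $w\in P\setminus\{0\}$. By Lemma 3.3, hypothesis iii) of Theorem 4.1 holds for $F_0=\Phi$. Continuous convex functions on closed convex sets are weakly lower semicontinuous, so the other hypotheses hold as well.

b) ⇒ c). This follows from $\operatorname{int}C(x,y)+\varepsilon e\subseteq\operatorname{int}C(x,y)$.

c) ⇒ a). Suppose that some $w\in W(\Phi)$ lies outside $P\cup(-P)$. The functionals which are positive on $P\setminus\{0\}$ are dense in $P^*$, so they take both signs on $w$. Choose one of each sign, normalize both at $e$, and consider the segment between them. After multiplying $w$ by a large positive number, we obtain an affine family $\nu_\tau$, $-1\le\tau\le1$, and a number $\gamma_0>0$ such that
$$\nu_\tau\cdot e=1,\qquad\nu_\tau\cdot w=\tau,\qquad\nu_\tau\cdot z>\gamma_0|z|\quad\text{for }z\in P\setminus\{0\}. \tag{4.5}$$

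Let $0<\eta<\min\{1,\gamma_0\}$. The constants in $O(\cdot)$ below do not depend on $\eta$. Apply Lemma 3.4 with $\nu=\nu_1$ and all $\eta_n=\eta$, numbering the sequences from $-1$. With $S,T$ from Theorem 4.2, let $A$ and $B$ consist of the points
$$x=ax_0+\sum_{n\ge1}s_nx_n,\qquad y=by_{-1}+\sum_{n\ge1}t_ny_n,$$
where $s\in S$, $t\in T$ and $a,b\in[0,2]$. These sets are weakly compact and convex. The coefficients are given by the continuous linear functionals $\nu_1\cdot\Phi(\cdot,y_n)$ and $\nu_1\cdot\Phi(x_n,\cdot)$. Hence
$$F(x,y)=\Phi(x,y)+(s_1+\eta a-\eta b)e$$
has the form required in c). Since $\Phi(x,y)=\sum_{n\ge1}s_nt_nw_n$, we have, uniformly on $A\times B$ and in $\tau$,
$$|F|=O(1),\qquad\nu_\tau\cdot F(x,y)=\tau\langle s,t\rangle+s_1+O(\eta). \tag{4.6}$$

Put
$$\rho(y)=\min\{b-1/t_2,\,1\},\qquad\sigma(x)=1-a .$$
These functions are weakly continuous and take values in $[-1,1]$. Define
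$$C(x,y)=\big\{z:\ \nu_{\rho(y)}\cdot z\ge\eta|z|,\ \ \nu_{\sigma(x)}\cdot z\ge\eta|z|\big\}. \tag{4.7}$$
This is a pointed closed convex cone. By (4.5), both inequalities are strict on $P\setminus\{0\}$, and so the interior of the cone is the set where both are strict. Conditions i) and ii) of Definition 2.2 follow. Condition iii) holds with $\lambda=\nu_{\rho(y)}$ and $\mu=\nu_{\sigma(x)}$. Thus $C$ is admissible.

By c), there is an $\eta^2$-saddle point $(x^0,y^0)$. Let its coefficients be $(a^0,s^0)$ and $(b^0,t^0)$. Apply (2.1) to the point obtained from $x^0$ by replacing $a^0$ with $0$. The vector in (2.1) is then $(\eta a^0-\eta^2)e$, so $a^0\le\eta$. In the same way, (2.2) gives $b^0\le\eta$. Therefore
$$\rho^0:=\rho(y^0)=-1/t_2^0+O(\eta),\qquad\sigma^0:=\sigma(x^0)\in[1-\eta,1].$$

Given $s\in S$, let $x$ have the coefficients $s$ and $a=1-\rho^0\in[0,2]$. The two inequalities defining $C(x,y^0)$ then coincide. By (2.1) and the boundedness of $F$,
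$$\nu_{\rho^0}\cdot\big(F(x^0,y^0)-F(x,y^0)\big)\le O(\eta).$$
By (4.6), the left side equals
$$\frac{u_0(s,t^0)-u_0(s^0,t^0)}{t_2^0}+O(\eta).$$

Given $t\in T$, let $y$ have the coefficients $t$ and $b=\sigma^0+1/t_2\in[0,2]$. Then $\rho(y)=\sigma^0$, and (2.2) gives
$$\nu_{\sigma^0}\cdot\big(F(x^0,y)-F(x^0,y^0)\big)\le O(\eta).$$
Here the left side equals $v_0(s^0,t)-v_0(s^0,t^0)+O(\eta)$.

Thus $(s^0,t^0)$ is an $O(\eta)$-equilibrium of (4.1). For small $\eta$ this contradicts Theorem 4.2. □

For example, let $X=Y=\ell_2$ and $P=\mathbb R^2_+$. The coupling $(\langle x,y\rangle,2\langle x,y\rangle)$ satisfies a), and the coupling $(\langle x,y\rangle,-\langle x,y\rangle)$ does not. In the second case we obtain a biaffine, separately weakly continuous payoff with no $\varepsilon$-saddle point for small $\varepsilon$. By Remark 2.3, both parameters of the cone are needed for this failure.

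A Banach space $X$ has the *Dunford–Pettis property* if $x_n^*(x_n)\to0$ whenever $(x_n)$ and $(x_n^*)$ are weakly null in $X$ and $X^*$. The spaces $L^1[0,1]$ and $C[0,1]$ have this property, and no infinite-dimensional reflexive space has it [2].

**Corollary 4.4.** *Let $m\ge2$. Statement b) of Theorem 4.3 holds for every Banach space $Y$ and every $\Phi$ if and only if $X$ has the Dunford–Pettis property.*

*Proof.* If $(y_n)$ is weakly null, then $\nu\cdot\Phi(\cdot,y_n)$ is weakly null in $X^*$ for each $\nu$. So the Dunford–Pettis property gives $W(\Phi)=\{0\}$. If the property fails, take $Y=X^*$ and $\Phi(x,x^*)=x^*(x)w$ with $w\notin P\cup(-P)$. □

We turn to games with scalar payoffs. A form has *rank at most one* if it is a product $x^*(x)y^*(y)$ of continuous linear functionals.

**Theorem 4.5.** *Let $u$ and $v$ be bounded bilinear forms on a product $X\times Y$ of Banach spaces.*

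I. *The game $(u,v)$ has an $\varepsilon$-equilibrium on $A\times B$, for every $\varepsilon>0$ and all weakly compact convex sets $A,B$, if and only if at least one of the following holds:*

 i) *$\alpha u+\beta v$ is completely continuous for some $\alpha,\beta\ge0$, not both zero;*

 ii) *$u$ is a positive multiple of $v$.*

II. *It has an equilibrium on $A\times B$, for all weakly compact convex sets $A,B$, if and only if at least one of the following holds:*

 iii) *$\alpha u+\beta v$ is completely continuous for some $\alpha,\beta>0$;*

 iv) *one of $u,v$ has rank at most one.*

*Proof. Sufficiency.* Suppose that $\alpha u+\beta v$ is jointly weakly continuous on $A\times B$, where $\alpha,\beta>0$. Theorem 3.1 i), applied to
$$\alpha u(x',y)+\beta v(x,y')-(\alpha u+\beta v)(x,y),$$
gives an equilibrium. This covers iii), by Lemma 3.3. It also covers every game in which $B$ is finite-dimensional.

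Suppose that $v$ is completely continuous. By Lemma 3.3, there is a finite set $B_0\subseteq B$ such that each $v(\cdot,y)$, $y\in B$, is uniformly within $\varepsilon$ on $A$ of some $v(\cdot,y')$, $y'\in B_0$. An equilibrium on $A\times\operatorname{conv}B_0$ is then an $\varepsilon$-equilibrium on $A\times B$. Together with the symmetric case, this completes i).

Under ii), any point at which $v$ is sufficiently close to its supremum is an $\varepsilon$-equilibrium.

Under iv), say $v(x,y)=x^*(x)y^*(y)$, let $y^-$ and $y^+$ minimize and maximize $y^*$ on $B$. An equilibrium on $A\times[y^-,y^+]$ is an equilibrium on $A\times B$.

*Necessity in I.* Put $\Phi=(u,v)$, and assume that i) and ii) fail. By Lemma 3.3, no nonzero nonnegative vector is orthogonal to $W(\Phi)\subseteq\mathbb R^2$. So $W(\Phi)$ contains a vector with two positive coordinates. After multiplying $u$ and $v$ by positive numbers, we may assume that this vector is $w=(1,1)$.

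Since $u\ne v$, there are $\xi\in X$ and $\zeta\in Y$ with $v(\xi,\zeta)-u(\xi,\zeta)=1$. Put $\kappa=v(\xi,\zeta)$. Apply Lemma 3.4 with $\nu=(1,0)$, $X_0=\{\xi\}$, $Y_0=\{\zeta\}$ and all $\eta_n=\eta$. For $s\in S$ and $t\in T$, define
$$x(s)=s_1(\xi-\kappa x_0)+\sum_{n\ge1}s_nx_n,\qquad y(t)=t_2(\zeta+y_0)+\sum_{n\ge1}t_ny_n .$$
Then, uniformly in $s$ and $t$,
$$u(x(s),y(t))=u_0(s,t)+O(\eta),\qquad v(x(s),y(t))=v_0(s,t)+O(\eta).$$
For small $\eta$, Theorem 4.2 shows that there is no $\varepsilon_0/2$-equilibrium on $x(S)\times y(T)$.

*Necessity in II.* Assume that iii) and iv) fail. By part I, symmetry and rescaling, only two cases remain.

*Case 1: $v$ is completely continuous and has rank at least two, and $u$ is not completely continuous.*

Choose $\xi_1,\xi_2\in X$, $\zeta_1,\zeta_2\in Y$ and $\kappa>0$ such that $v(\xi_i,\zeta_j)=\kappa\delta_{ij}$ and $|u(\xi_i,\zeta_j)|\le1/10$. We have $(1,0)\in W(\Phi)$. Lemma 3.4, with $X_0=\{\xi_1,\xi_2\}$ and $Y_0=\{\zeta_1,\zeta_2\}$, gives sequences with
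$$u(x_n,y_n)=1,\qquad|v(x_n,y_n)|\le\kappa4^{-n}/100 .$$
Let $A$ and $B$ consist of the points
$$x=\xi_1+q(\xi_2+x_0/4)+\sum_{n\ge1}p_nx_n,\qquad y=y_0+\sum_{n\ge1}r_n\big(y_n+2^{1-n}\zeta_2-4^{-n}\zeta_1\big),$$
where the coefficients are nonnegative, $q+\sum p_n\le1$ and $\sum r_n\le1$.

In $u(x,y)$, the coefficient of $p_n$ is $r_n$, and the coefficient of $q$ lies in $[1/8,3/8]$. In $v(x,y)$, the coefficient of $r_n$ is
$$\kappa(2^{1-n}q-h_n),\qquad\text{where }0.99\le4^nh_n\le1.01 .$$

Suppose that $(x,y)$ is an equilibrium. If $q=0$, all the coefficients of the $r_n$ are negative, so every $r_n$ is zero. The first player must then choose $q=1$, a contradiction.

If $q>0$, these coefficients are eventually positive and tend to zero, so they have a positive maximum. The chord joining $(2^{-n},h_n)$ to $(2^{-n-1},h_{n+1})$ has slope between $1.4\cdot2^{-n}$ and $1.6\cdot2^{-n}$. These slopes are strictly monotone, so the maximum is attained at no more than two indices. Hence some $r_n\ge1/2$. The first player gains by moving the mass $q$ to $p_n$, again a contradiction.

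*Case 2: $u=v$, and this form is not completely continuous.*

Lemma 3.4 gives weakly null sequences with $u(x_n,y_k)=\delta_{nk}$. It is therefore enough to find two model sets on which the common payoff $\langle s,t\rangle$ has no equilibrium. Put
$$a_i=1-0.01\cdot2^{-i},\qquad c_i=0.006\cdot2^{-i},\qquad d_i=a_{i+1}-a_i .$$
The first player chooses nonnegative masses $p_*,p_2,p_4,\dots$, and the second chooses nonnegative masses $p_1,p_3,\dots$. Each player's total is at most $1$. The common payoff is
$$\tfrac12p_*+\sum_{i\ge1}(a_ip_ip_{i+1}+c_ip_i).$$
It equals $\langle s,t\rangle$ for
$$s=\Big(1,\ \tfrac12p_*+\sum_{i\text{ even}}c_ip_i,\ p_2,\ p_4,\dots\Big),\qquad t=\Big(\sum_{i\text{ odd}}c_ip_i,\ 1,\ a_1p_1+a_2p_3,\ a_3p_3+a_4p_5,\dots\Big),$$
and these vectors range over model sets.

Set $p_0=0$. A unit of mass at $i\ge1$ earns $\pi_i=a_{i-1}p_{i-1}+a_ip_{i+1}+c_i$, and
$$\pi_{i+2}-\pi_i=d_i(p_{i+1}-0.9)+a_{i+2}p_{i+3}-a_{i-1}p_{i-1}. \tag{4.8}$$
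Suppose that there is an equilibrium. Since $\pi_i>0$ and $\pi_i\to0$, each player places total mass $1$ on finitely many best options.

Let $N$ be the largest index with $p_N>0$. If $N\le2$, then $p_1=1$. If $N\ge3$, then $\pi_N\ge\pi_{N-2}$, and (4.8) gives $p_{N-1}\ge0.9$. In either case $p_j\ge0.9$ for some $j$.

The opponent of the owner of $j$ earns more than $0.89$ at $j+1$, and at most $1/2$ at any option other than $j\pm1$. Thus $p_{j-1}+p_{j+1}=1$. It follows that $\pi_j\ge0.99$, so the owner of $j$ uses only $j-2$, $j$ and $j+2$.

Let $n$ be the smallest index with $p_n>0$. Then $n\in\{j-2,j-1,j\}$, and in each of these cases $p_{n+1}+p_{n+3}=1$. Since $p_{n-1}=0$ and $a_{n+2}\ge d_n$, formula (4.8) gives $\pi_{n+2}-\pi_n\ge0.1\,d_n>0$. This contradicts $p_n>0$. □

**Corollary 4.6.** *There are bounded separately continuous functions $u,v:[0,1]^2\to\mathbb R$, continuous functions $g,k:[0,1]\to\mathbb R$, and $\varepsilon_0>0$ such that*
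$$u(a,b)=v(a,b)-g(a)k(b),$$
*and no pair of Borel probability measures is an $\varepsilon_0$-equilibrium of the mixed extension of $(u,v)$.*

*Proof.* The sets $S,T$ of Theorem 4.2 are compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem, there are continuous surjections $s:[0,1]\to S$ and $t:[0,1]\to T$. Put
$$u(a,b)=u_0(s(a),t(b)),\qquad v(a,b)=v_0(s(a),t(b)).$$
These functions are bounded, Borel and separately continuous, and $v-u=s_1(a)t_2(b)$.

For any two probability measures, the coordinatewise means $\bar s$ and $\bar t$ belong to $S$ and $T$. The sums $\sum|s_n(a)t_n(b)|$ are uniformly bounded, so by Fubini's theorem the expected payoffs are $u_0(\bar s,\bar t)$ and $v_0(\bar s,\bar t)$. Since $s$ and $t$ are onto, a mixed $\varepsilon_0$-equilibrium would give an $\varepsilon_0$-equilibrium $(\bar s,\bar t)$ of (4.1). □

The product term cannot be omitted, because a bounded game with $u=v$ has a pure $\varepsilon$-equilibrium for every $\varepsilon>0$.
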